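# Finite-Range Coulomb Gas Statistics of a Sawtooth-Kicked Rotor with Random Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-range Coulomb gas (FRCG) models have been proposed as universality classes for spectra intermediate between Poisson and Wigner–Dyson. We prove that one of them is realized by a quantum kicked rotor. The rotor has odd dimension $N$, independent uniform free phases, and a sawtooth kick that shifts the momentum by half its period. As $N\to\infty$, consecutive level spacings become independent with density $4se^{-2s}$. This is the FRCG with range $d=1$ and $\beta=1$, and it establishes the half-shift case of a prediction of Bogomolny and Schmit. The limit is unchanged when the equally spaced momenta are replaced by any sufficiently regular equidistributed set. We also prove that the momentum distribution of a randomly chosen eigenvector converges in law to a normalized, size-biased Gaussian multiplicative chaos. The proofs rest on an exact Coulomb gas law for the complex zeros of an eigenvector.

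*Introduction.*—Random matrix theory describes the spectra of chaotic quantum systems, while integrable systems typically have Poisson spectra. Pseudo-integrable billiards and disordered systems at a mobility edge fit neither description. Their levels repel at short distances, but their spacing distributions have exponential tails.

A natural model for such spectra is Dyson's Coulomb gas with the interaction restricted to $d$ neighbors [1,2]. For $d=1$ the spacings are independent, with density proportional to $s^\beta e^{-(\beta+1)s}$. These are the semi-Poisson laws. Pandey, Kumar and Puri [2] proposed, on numerical evidence, that FRCG models are universality classes of kicked rotors and banded matrices. They later asked which matrix ensembles and physical systems realize these models [3].

A leading candidate is the rotor with a sawtooth kick, which shifts the momentum by a fraction $\gamma$ of its period [4]. Bogomolny and Schmit [5] studied it with random free phases. For $\gamma=a/b$ and $aN\equiv\pm1\pmod b$ they predicted the $d=1$ gas with $\beta=b-1$. They found interlacing constraints on the spectrum, and took the levels to be uniformly distributed subject to them.

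Bogomolny, Giraud and Schmit [6] showed that this uniformity is exact if the momenta are also made random, using the action-angle map of the Ruijsenaars–Schneider system [7]. They noted that they had no proof for the equally spaced case, which is the actual rotor. Its eigenvectors are numerically multifractal [8], so the usual methods for localized or extended states do not apply. We know of no published proof of the prediction for any $\gamma$. Rigorous work on intermediate systems has mostly concerned point scatterers [9].

In this paper we prove the prediction for $\gamma=1/2$, and we identify the limit of the eigenvectors.

*Kicked rotor model.*—Let $N=2n+1$. The rotor has position states at the angles $\varphi=2\pi j/N$, $|j|\le n$. Its evolution operator is $U=GB$, with kick $B=e^{iN\varphi/2}$. The free evolution $G$ is diagonal in momentum, with entries $e^{ip_k}$, where the $p_k$ are independent and uniform. In the momentum representation,
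$$U_{kl}=e^{ip_k}\frac{(-1)^{n+k-l}}{N\cos(\pi(k-l)/N)}.\tag{1}$$

We embed (1) in a larger family. Write a state as $g(x)=\sum_{|j|\le n}g_jx^j$. Its momentum amplitudes are proportional to its values at the $N$th roots of unity, and $Bg(x)=g(-x)$.

Let $\mathbb T$ and $\mathbb D$ be the unit circle and disc. Call $\{x_1,\dots,x_N\}\subset\mathbb T$ *alternating* if it strictly interlaces with $\{-x_k\}$, as the roots of unity do. Its *nodes* are $w_k=x_k^2$. Put $W=\{w_k\}$ and $P(w)=\prod(w-w_k)$. Every $N$-point set $W$, with angles $\vartheta_1<\dots<\vartheta_N$, comes from exactly two alternating sets, $x_k=\pm(-1)^ke^{i\vartheta_k/2}$. Writing $w_k-w_l$ as a sine times a phase gives
$$\frac1{|P'(w_k)|}=\kappa\,\frac{x_k^{2n-1}}{P'(w_k)},\qquad \kappa^2=\prod_kw_k.\tag{2}$$
By Lagrange interpolation,
$$\sum_k\frac{x_k^{j}}{|P'(w_k)|}=0\qquad(j\text{ odd},\ |j|<2n).\tag{3}$$
Give $g$ the orthonormal components $\psi(k)=g(x_k)|P'(w_k)|^{-1/2}$. Applying (3) to $|g(x)|^2-|g(-x)|^2$ shows that $B$ is unitary. We define
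$$(Ug)(x_k)=e^{ip_k}g(-x_k).\tag{4}$$
This matrix depends only on $W$ and $p$. For the roots of unity it is (1).

For a finite $S\subset\mathbb T$, let $\chi_S:\mathbb R\to\{\pm1\}$ change sign exactly where $e^{i\vartheta}\in S$. Let $\eta(S)=\sup_I|\int_I\chi_S|$, over intervals of length at most $2\pi$. A sequence of node sets is *regular* if its empirical measures tend to the uniform probability measure $dw$ and, for large $N$,
$$\eta(W)\le N^{-1/3},\qquad \frac1{N^2}\sum_{k\ne l}\frac{1}{|w_k-w_l|\log^2(4/|w_k-w_l|)}\le C.\tag{5}$$
The roots of unity are regular. Let $e^{i\theta_j}$ be the eigenvalues of $U$ in cyclic order, $\psi_j$ the unit eigenvectors, and $s_j=N(\theta_{j+1}-\theta_j)/2\pi$.

**Theorem 1.** *Let $N\to\infty$ through odd values with regular nodes, for example in the rotor (1). For every $m$ and every bounded continuous $\Phi$,*
$$\frac1N\sum_j\Phi(s_{j+1},\dots,s_{j+m})\longrightarrow\int_{\mathbb R_+^m}\Phi(s)\prod_{k=1}^m4s_ke^{-2s_k}\,ds_k$$
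*in probability. The points $N\theta_j/2\pi$ converge in law to the stationary renewal process with these spacings. For each fixed $L$, the number variance tends to $\Sigma^2(L)=L/2+(1-e^{-4L})/8$.*

These are the FRCG laws of [2] for $d=\beta=1$.

For the eigenvectors, let $\xi_a$, $a\ge1$, be independent circular complex Gaussians with $E|\xi_a|^2=2a$. The Gaussian multiplicative chaos with covariance $-\log|w-w'|$ is
$$\mathcal M(dw)=\lim_{m\to\infty}\exp\Big(-\mathrm{Re}\sum_{a\le m}\frac{\xi_a\bar w^a}{a}-\sum_{a\le m}\frac1{2a}\Big)dw.$$
We use the following standard facts [10]. The limit exists almost surely and has positive mass. With $\xi^w=(\xi_a-w^a)_a$, every measurable $\Phi\ge0$ satisfies
$$E\int\Phi(\xi,w)\,\mathcal M(dw)=\int E\,\Phi(\xi^w,w)\,dw.\tag{6}$$

**Theorem 2.** *Under the same assumptions, let $\mu_j=\sum_k|\psi_j(k)|^2\delta_{w_k}$. For every weakly continuous function $\Phi$ on probability measures,*
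$$E\,\frac1N\sum_j\Phi(\mu_j)\longrightarrow E\big[\mathcal M(\mathbb T)\,\Phi(\mathcal M/\mathcal M(\mathbb T))\big].$$

We first solve the model for independent random nodes. We then show that one eigenvector determines all the other levels, and that the relevant features of this eigenvector have the same limit for all regular nodes. Throughout, $C$ and $c$ are positive constants independent of $N$.

*Exact results for random nodes.*—Lagrange interpolation gives $B_{kl}=a_kb_l/(x_k+x_l)$ with $a_k,b_l\ne0$. By Cauchy's determinant, all principal minors of $B$ are nonzero. Friedland's theorem [11] states that, for such a matrix, $DB$ attains every spectrum as $D$ ranges over complex diagonal matrices.

Hence the discriminant of $(DB)^2$ is a nonzero polynomial in $D$. So is the Jacobian of the map from $D$ to the characteristic polynomial of $DB$. Since $\partial\theta_j/\partial p_k=|\psi_j(k)|^2$, for every $W$ and almost every $p$,
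$$U^2\text{ has simple spectrum},\qquad\det\big[|\psi_j(k)|^2\big]\ne0.\tag{7}$$
The next lemma is the duality of [6,7] at our coupling, with a direct proof.

**Lemma 1.** *If the nodes are independent and uniform, the spectrum of $U$ is alternating, and its squares are distributed as $N$ independent uniform points.*

*Proof.* Consider unitary pairs $(Z,U)$ such that $ZU+UZ$ has rank one and $Z^2,U^2$ have simple spectra. Diagonalize $Z=\mathrm{diag}(x_k)$. Since $U^{-1}ZU$ is a unitary rank-one perturbation of $-Z$, the set $\{x_k\}$ is alternating.

The rank condition also gives $U=D_1BD_2$ with invertible diagonal $D_1,D_2$. Unitarity reads $B|D_2|^2=|D_1|^{-2}B$. No entry of $B$ vanishes, so $|D_1|$ and $|D_2|$ are scalar. Thus $U$ has the form (4) after a diagonal unitary conjugation.

Up to equivalence and relabeling, these pairs therefore have coordinates $(\alpha_k,p_k)$, with $\alpha_k=\arg x_k$. By (7), almost all alternating sets with phases occur. Exchanging $Z$ and $U$ gives second coordinates $(\theta_j,\phi_j)$ with the same range. First-order perturbation theory gives
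$$\frac{\partial\theta_j}{\partial p_k}\Big|_\alpha=|\psi_j(k)|^2=\frac{\partial\alpha_k}{\partial\phi_j}\Big|_\theta.$$
Using $(\alpha,\theta)$ as local coordinates, as (7) permits almost everywhere, we get $|d\alpha\,dp|=|d\theta\,d\phi|$. So $\theta$ is uniform on alternating sets when $\alpha$ is. ∎

Each level spacing is now half the sum of two consecutive spacings of uniform points. The first limit in Theorem 1 therefore holds in expectation for random nodes.

*Coulomb gas of eigenvector zeros.*—We return to deterministic nodes. Let $S\subset\mathbb T$ have $2n+1-r$ points, where $r\in\{0,1,2\}$. Let $\Delta(S)$ be its Vandermonde determinant and $P_S(y)=\prod_{w\in S}(y-w)$. On $\mathbb D^n$ define
$$d\nu_{n,S}=\frac{|\Delta(S)|}{\pi^{2n}n!}\,\mathcal D(y)\prod_j\frac{d^2y_j}{|y_j|^r|P_S(y_j)|^2},\qquad
\mathcal D(y)=\prod_{j<k}|y_j-y_k|^2\prod_{j,k}|1-y_j\bar y_k|.\tag{8}$$
The factor $\mathcal D$ also occurs in truncated circular ensembles [12]. Put $\nu=\nu_{n,W}$ and
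$$\rho_k=\frac1{|P'(w_k)|}\prod_j\frac{|w_k-y_j|^2}{|y_j|},\qquad\sigma=\frac1N\sum_k\rho_k\delta_{w_k}.$$
Multiplication by $\rho_k$ removes a node:
$$\rho_k\,\nu=\nu_{n,W\setminus\{w_k\}},\qquad\rho_k\rho_l\,\nu=\frac{\nu_{n,W\setminus\{w_k,w_l\}}}{|w_k-w_l|}\quad(k\neq l).\tag{9}$$
By (2) and partial fractions,
$$R(z):=\sum_k\frac{x_k\rho_k}{z-w_k}=\frac{\kappa}{P(z)}\prod_j\frac{(z-y_j)(1-\bar y_jz)}{|y_j|}.\tag{10}$$
In particular, $R(0)^2=\prod_j(y_j/\bar y_j)\big/\prod_kw_k$ has modulus one.

The measures (8) are Pfaffian. Let $a$ run over the positive elements of $\mathbb Z+r/2$. For a weight $\omega$ on $\mathbb D$, bounded near $\mathbb T$ and with $\omega|y|^{-r}$ integrable, set
$$f_\vartheta(y)=\sum_ay^ae^{-ia\vartheta},\qquad\langle f,f'\rangle=\int_{\mathbb D} f\,\overline{f'}\,\omega\,\frac{d^2y}{\pi|y|^2},$$
$$A_\omega(\vartheta,\vartheta')=\frac{\langle f_\vartheta,f_{\vartheta'}\rangle-\langle f_{\vartheta'},f_\vartheta\rangle}{i\pi},\qquad A_\omega(\vartheta,\vartheta)=0.$$
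For $r=2$ we require $\omega>0$, and in $A_\omega$ we replace each $f_\vartheta$ by its component orthogonal to the constants. Finally let $\mathcal A_\omega=A_\omega+v\otimes v$, where
$$v=1\ \ (r=0),\qquad v=0\ \ (r=1),\qquad v(\vartheta)=\pi^{-1}\mathrm{Re}\langle1+2f_\vartheta,1\rangle\ \ (r=2).$$

**Lemma 2.** *We have $\big(\int\prod_j\omega(y_j)\,d\nu_{n,S}\big)^2=\det(\mathcal A_\omega|_{S\times S})$. For $r=0,1$, $\nu_{n,S}$ is a probability measure.*

*Proof.* With $w=e^{i\vartheta}$, we have $f_\vartheta=y/(w-y)$ for even $r$, and $f_\vartheta=\sqrt{yw}/(w-y)$ for $r=1$. Form a matrix with a column for each point of $S$, and rows $\mathrm{Re}f_\vartheta(y_j)$, $\mathrm{Im}f_\vartheta(y_j)$. For $r=0$, add a row of ones. For $r=2$, use $f_\vartheta+\frac12$ and add the column of the constant function $i$.

By Cauchy's formula with the points $y_j,1/\bar y_j$, its determinant has modulus
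$$2^{-n}|\Delta(S)|\,\mathcal D(y)\prod_j|y_j|^{2-r}|P_S(y_j)|^{-2}.\tag{11}$$
Its sign is constant, because the configurations of distinct nonzero $y_j$ form a connected set.

De Bruijn's formula [13] now expresses the integral, up to a sign independent of $\omega$, as the Pfaffian of $A_\omega$, bordered by $v$ when $r$ is even. For $r=2$, projecting off the constants changes the matrix by a term $u\otimes v-v\otimes u$, which does not affect the bordered Pfaffian. The square of a bordered Pfaffian is $\det(A+v\otimes v)$.

For $\omega=1$ and $t=\vartheta'-\vartheta\in(-2\pi,2\pi)$,
$$A_1=\frac2\pi\sum_a\frac{\sin at}{a}=\begin{cases}\mathrm{sgn}\,t-t/\pi,&r=0,\\ \mathrm{sgn}\,t,&r=1.\end{cases}\tag{12}$$
The border removes the linear term, and the sign matrix has Pfaffian one. ∎

**Lemma 3.** *Almost surely, every eigenvector of $U$ is a multiple of*
$$g(x)=\prod_{j=1}^n(1-\zeta_j/x)(1+\bar\zeta_jx),\qquad\zeta_j\in\mathbb D.$$
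*For a uniformly chosen eigenvector, the points $y_j=\zeta_j^2$ have law $\mathbb P=\sigma(\mathbb T)\,\nu$. Given $y$, the signs of the $\zeta_j$ are independent and fair. Moreover $|\psi(k)|^2\propto\rho_k$.*

*Proof.* On $\mathbb T$, such a $g$ satisfies $g(-x)=\overline{g(x)}$ and $|g(x)|=\prod|x^2-y_j|$. So it is an eigenvector with eigenvalue $e^{i\theta}$ for the phases
$$p_k=\theta+2\,\mathrm{Im}\sum_j\log\frac{x_k-\zeta_j}{x_k+\zeta_j},\qquad dp_k=d\theta-2\,\mathrm{Im}\sum_j\frac{x_k\zeta_j}{w_k-y_j}\frac{dy_j}{y_j}.$$
Expand the Jacobian of $(\theta,\zeta)\mapsto p$ along the $\theta$ column. Since $R(y_j)=0$, we have $\sum_k\rho_k(dp_k-d\theta)=0$. The cofactors are therefore proportional to the $\rho_k$ and have a common sign. By (11), the $k$th cofactor, summed over the $2^n$ choices of square roots, gives the measure $(2\pi)^{2n}\rho_k\nu$ on unordered $y$. Each choice contributes equally.

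By (9) and Lemma 2, the Jacobian has total integral $N(2\pi)^N$. By (7), almost every $p$ has at most $N$ preimages. The area formula then shows that it has exactly $N$, and gives the stated law. ∎

Fix this eigenvector, with eigenvalue $e^{i\theta}$. Let $\Pi$ be the projection off the constants in $L^2(\sigma)$. Let $K_j$ be the Hermitian operator on $L^2(\sigma)$ with kernel
$$2\,\mathrm{Re}\Big[\frac{i\,\Pi e_j(w)\,\Pi e_j(w')}{4\zeta_j^3R'(y_j)}\Big],\qquad e_j(w)=\frac{w+y_j}{w-y_j}.\tag{13}$$

**Lemma 4.** *On the range of $\Pi$, the eigenvalues of $K=\sum_jK_j$ are $N^{-1}\cot\frac{\theta'-\theta}2$, where $e^{i\theta'}$ runs over the other eigenvalues of $U$.*

*Proof.* Division by $g$ identifies the state space with $L^2(\sigma)$, isometrically up to a constant. Let $V$ be the image of $e^{-i\theta}U$. For each of the $2n$ zeros $\zeta$ of $g$, the function $g(x)(x+\zeta)/(x-\zeta)$ is a state. Split
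$$\frac{x+\zeta}{x-\zeta}=e_\zeta+o_\zeta,\qquad e_\zeta=\frac{x^2+\zeta^2}{x^2-\zeta^2},\qquad o_\zeta=\frac{2\zeta x}{x^2-\zeta^2}.$$
By (4), $V1=1$ and $V(e_\zeta+o_\zeta)=e_\zeta-o_\zeta$ at the points $x_k$. Hence $o_\zeta\perp1$, and $-iN^{-1}(1+V)(1-V)^{-1}$ maps $o_\zeta$ to $-iN^{-1}\Pi e_\zeta$.

Since $R$ vanishes at every $\zeta^2$, partial fractions give
$$\int e_{\zeta'}\,o_\zeta\,d\sigma=-4N^{-1}\zeta^3R'(\zeta^2)\,\delta_{\zeta\zeta'}.$$
So the $o_\zeta$ are a basis of $1^\perp$, and the operator has kernel $\sum_\zeta i\,\Pi e_\zeta(w)\Pi e_\zeta(w')/(4\zeta^3R'(\zeta^2))$. The terms for $\zeta_j$ and $-1/\bar\zeta_j$ are complex conjugates, because $R(1/\bar z)=-\overline{zR(z)}$. ∎

*Universality.*—We now show that averages under (8) forget the nodes. Say that $\omega$ has *size* $\Gamma\ge10$ if $\int|\omega||y|^{-r}d^2y\le\Gamma$ and
$$\omega(y)=h(y)\,h(1/\bar y)\quad\text{for }|y|\ge1-1/\Gamma,$$
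where $h$ is holomorphic with $|h|^{\pm1}\le\Gamma$ on the annulus $\big||y|-1\big|<3/\Gamma$. Put
$$Z_S(\omega)=\prod_{w\in S}h(w)^{-1}\int\prod_j\omega(y_j)\,d\nu_{n,S}.$$
Call $(r,q)$ *admissible* if $r\le1$ and $q\in\{-\frac12,0,1\}$, or if $r=q=2$.

Let $\mathcal A_*$ be the kernel $\mathcal A_1$ for $r=1$ or $r=0$, according to the parity of $r$. It acts on antiperiodic or periodic functions, respectively, with measure $d\vartheta/2\pi$. It multiplies each nonconstant mode $e^{ia\vartheta}$ by $i/(\pi a)$, and fixes the constants. Set $\Omega=h^{-1}\mathcal A_\omega h^{-1}-\mathcal A_*$.

**Lemma 5.** *(i) Let $r=0$ and fix $\Gamma$. As $\eta(S)+\eta(S')\to0$, $Z_S(\omega)$ stays bounded and $Z_S(\omega)-Z_{S'}(\omega)\to0$, uniformly over weights of size $\Gamma$.*

*(ii) Let $(r,q)$ be admissible. Suppose $\omega$ has size $\Gamma$, $h>0$ on $\mathbb T$, and $\Gamma^{-1}\le\omega/|y|^q\le\Gamma$. Then $\mathcal Z_r(\omega):=\det(1+\Omega\mathcal A_*^{-1})^{1/2}$ is positive. If $\Gamma^C\eta(S)\le1$, then*
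$$Z_S(\omega)=\mathcal Z_r(\omega)\big(1+O(\Gamma^C\eta(S))\big).$$

*Proof.* We first show that $\Omega$ is smooth, with each derivative bounded by a power of $\Gamma$. The region $|y|<1-1/\Gamma$ contributes smooth terms directly. In the remaining layer, the integrand of $\langle f_\vartheta,f_{\vartheta'}\rangle/(h(w)h(w'))$ is
$$\Big[\frac{h(y)}{h(w)}f_\vartheta(y)\Big]\,\overline{\Big[\frac{h^*(y)}{h^*(w')}f_{\vartheta'}(y)\Big]},\qquad h^*(y)=\overline{h(1/\bar y)}.$$
Each bracket is $f+\varrho$, where $\varrho$ is analytic across $y=w$. The $f\bar f$ term reproduces (12) up to a smooth kernel. The $\varrho\bar\varrho$ term is smooth. The cross terms are Fourier series with coefficients $O(\Gamma^C(1+\Gamma^{-1})^{-a})$, by Cauchy's estimate for the Laurent coefficients of $\varrho$. For $r=2$ the coefficients $\langle y^a,1\rangle$ also decay exponentially at rate $c/\Gamma$, so the additional terms are smooth as well.

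For a function $u$, let $\mathcal B_Su$ be the combination $\mu$ of point masses on $S$ with $\mathcal A_*\mu=u$ on $S$. Since $\det(\mathcal A_*|_{S\times S})=1$, Lemma 2 gives
$$Z_S(\omega)^2=\det(1+\Omega\mathcal B_S).\tag{14}$$

By (12), $\tilde u=\mathcal A_*\mu$ is linear between nodes, with a common slope $\lambda$ satisfying $|\lambda|\le\|\tilde u\|_\infty$. At each node its two one-sided limits average to $u$. Hence $\chi_S(\tilde u-u)$ is continuous. It is antiperiodic for both parities of $r$, and its derivative is $\chi_S(\lambda-u')$. Integrating over a period gives
$$\|\tilde u-u\|_\infty\le C\eta(S)(|\lambda|+\|u\|_{C^2}).$$
For small $\eta(S)$ the term $|\lambda|$ can be absorbed. Thus $\mathcal B_S-\mathcal A_*^{-1}$ has norm $O(\eta(S))$ from the Sobolev space $H^3$ to $H^{-1}$. On $H^3$ we obtain the trace-norm bounds
$$\|\Omega\mathcal A_*^{-1}\|_1\le\Gamma^C,\qquad\|\Omega(\mathcal B_S-\mathcal A_*^{-1})\|_1\le\Gamma^C\eta(S).\tag{15}$$

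Equations (14) and (15) prove (i) for the squares. To fix the sign, interpolate linearly between the bordered matrices for $(A_1,1)$ and $(h^{-1}A_\omega h^{-1},h^{-1})$. The Pfaffians for $S$ and $S'$ are polynomials in the interpolation parameter, equal to one at zero. By the same estimates they are locally uniformly bounded, and their squares are asymptotically equal. Their subsequential limits are entire functions with equal squares and value one at zero, so they coincide.

For (ii), the Gram matrix of the monomials is comparable to $\mathrm{diag}(1/(1+a))$ within a factor $C\Gamma$. So $(\mathcal A_*+\Omega)^{-1}=h\mathcal A_\omega^{-1}h$ has norm at most $\Gamma^C$ from $H^{1/2}$ to $H^{-1/2}$. Therefore
$$(1+\Omega\mathcal A_*^{-1})^{-1}=1-\Omega(\mathcal A_*+\Omega)^{-1}$$
has norm at most $\Gamma^C$ on $H^3$. Now (14) and (15) give the relative error. The determinant is nonzero and is a limit of positive numbers, so it is positive. ∎

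*Gaussian fluctuations.*—Fix $\epsilon=\epsilon_N\to0$ with $\epsilon\ge1/\log N$. Choose it so slowly that the difference in Lemma 5(i) still tends to zero uniformly for $\Gamma=\epsilon^{-2}$ and $\eta\le N^{-1/3}$. Define
$$\ell(y)=\min\Big(1,\frac{|y|}{1-\epsilon}\Big),\qquad\Lambda=\frac{\prod_j\ell(y_j)}{\mathcal Z_1(\ell)},\qquad b_{r,q}=\frac{\mathcal Z_r(\ell^q)}{\mathcal Z_1(\ell)^q}.$$
For a polynomial $H=\sum_{a\ge1}H_ay^a$, let $\|H\|=\sum a|H_a|$ and $\tilde H=(H+H^*)/2$. Given a width $\delta$, put
$$F(y)=\begin{cases}2\,\mathrm{Re}\,H(y),&|y|<1-\delta,\\2\,\mathrm{Re}\,\tilde H(y),&|y|\ge1-\delta,\end{cases}\qquad Y_S=\sum_jF(y_j)-\sum_{w\in S}\mathrm{Re}\,H(w).$$

**Lemma 6.** *Let $(r,q)$ be admissible and $\eta(S)\le CN^{-1/3}$. Suppose $\delta^{-1}\ge\max(2,\deg H,\|H\|)$, and that $\delta^{-1}$ and $\exp\sum|H_a|$ are at most $N^c$, with $c$ small. Then*
$$\int\Lambda^qe^{Y_S}d\nu_{n,S}=b_{r,q}\exp\Big[\frac12\sum_aa|H_a|^2+O\big(\delta\|H\|+\delta\|H\|^2+N^{-c}\big)\Big].\tag{16}$$
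*Here $c\le b_{r,q}\le C$, $b_{0,0}=b_{1,0}=b_{1,1}=1$, and $b_{2,2}\to1$.*

*Proof.* By Lemma 5(ii), it suffices to compute $\mathcal Z_r(\ell^qe^F)$, with $h=e^{\tilde H}$. For the radial weight $\ell^q$ the Gram matrix is diagonal, and
$$\mathcal Z_r(\ell^q)=\prod_a\Big(1-\frac{q(1-\epsilon)^{2a}}{2a+q}\Big).$$
For $r=2$ there is the extra factor $\langle1,1\rangle/\pi$, which tends to $1/\pi$. These quantities have order $\epsilon^{q/2}$. In the product for $b_{2,2}$, the logarithm of the $j$th factor is $\epsilon(1-\epsilon)^{2j-1}/j+O(j^{-2})$. The first terms sum to $o(1)$, so Wallis' formula gives
$$b_{2,2}\longrightarrow\frac1\pi\prod_{j\ge1}\frac j{j+1}\Big(\frac{2j}{2j-1}\Big)^2=1.$$

Write $F=2\,\mathrm{Re}\,H+F_0$. The function $F_0$ is supported in the layer, has mean zero on every circle, and satisfies $|F_0|\le C\|H\|(1-|y|)$.

Let $r\le1$ and $\omega=\ell^qe^{tF}$, with $0\le t\le1$. The operator $\mathcal A_\omega$ is block diagonal in the positive, negative and zero frequencies. Its positive block is a constant times the Gram matrix $T$ of the monomials, and its negative block is the conjugate. Let $\mathsf H$ be the strictly lower triangular matrix of multiplication by $H$. The zero mode does not contribute to the logarithmic derivative, because $\tilde H$ has mean zero. Hence
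$$\frac d{dt}\log\mathcal Z_r=\mathrm{tr}\,T^{-1}\Big(\dot T-\frac{\mathsf H+\mathsf H^*}2T-T\frac{\mathsf H+\mathsf H^*}2\Big).$$
Factor $T=e^{t\mathsf H^*}T_0e^{t\mathsf H}$, where $T_0$ is the Gram matrix for $\ell^qe^{tF_0}$. The trace becomes $\mathrm{tr}\,T_0^{-1}(\dot T_0+L^*T_0+T_0L)$, where $L=L_0+L_1$ and
$$L_0=\frac{\mathsf H-\mathsf H^*}2,\qquad L_1=\frac12\int_0^te^{t'\mathsf H}[\mathsf H^*,\mathsf H]e^{-t'\mathsf H}dt'.$$
The commutator has finitely many nonzero entries and trace $\sum a|H_a|^2$. So $L_1$ and $L_1^*$ together contribute $t\sum a|H_a|^2$.

For the rest, write $T_0=D^{1/2}(1+Q)D^{1/2}$, where $D$ is the radial Gram matrix. The operator $Q$ is a compression of multiplication by $e^{tF_0}-1$. The reproducing kernel is $O((1-|y|)^{-2})$ on the diagonal. Therefore
$$\|Q\|_{HS}^2+\|\dot Q\|_{HS}^2+\sum_a|\dot Q_{aa}|\le C\int\frac{F_0^2\,d^2y}{(1-|y|)^2}\le C\delta\|H\|^2,$$
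where the third term uses the vanishing circle means of $F_0$. Also $\|(1+Q)^{-1}\|\le C$.

Put $L_\pm=D^{\pm1/2}L_0D^{\mp1/2}$. These matrices are bounded and banded, with zero diagonal. The remaining operator is conjugate to
$$(1+Q)^{-1}\dot Q+L_+-L_--[L_-,Q]+[Q(1+Q)^{-1}L_-,Q].$$
We compute its trace by summing diagonal entries. The partial sums for $[L_-,Q]$ reduce to a bounded number of boundary terms, which tend to zero. The last term is a commutator of Hilbert–Schmidt operators and has trace zero. The first term gives $O(\delta\|H\|^2)$. Integration in $t$ proves (16) for $r\le1$.

For $r=2$, the kernel $\mathcal A_\omega$ is a smooth finite-rank perturbation of the $r=0$ kernel with the same weight. Taking Schur complements gives
$$\mathcal Z_2(\omega)=\pi^{-1}\mathcal Z_0(\omega)\min\{\langle f,f\rangle:f\text{ holomorphic},\ f(0)=1\}.$$
The computation of $\mathcal Z_0$ above also applies with $q=2$. The minimum is unchanged by the factor $|e^H|^2$, and $e^{F_0}$ changes it by a factor $e^{O(\delta\|H\|)}$. ∎

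*Emergence of multiplicative chaos.*—From now on $W$ is regular and $E_\nu$ denotes expectation under $\nu$. Removing two nodes increases $\eta$ by at most a constant factor, so Lemma 6 applies to the measures in (9). Condition (5) forces all distances between nodes to exceed $cN^{-3}$. Hence, for $t>0$,
$$\frac1{N^2}\sum_{0<|w_k-w_l|\le u}|w_k-w_l|^{t-1}\le C_tu^{t/2},\qquad\frac1{N^2}\sum_{k\ne l}|w_k-w_l|^{-1}\le C\log^2N.\tag{17}$$

By Lemma 6, $\log\Lambda$ and $\Lambda\sigma(\mathbb T)$ are tight under $\nu$. With $h_z(y)=(1-z/y)(1-\bar zy)$, equation (10) gives
$$|R(z)|=\prod_j|h_z(y_j)|\prod_kh_z(w_k)^{-1/2}.\tag{18}$$
Lemma 5(i) thus bounds $E_\nu|R(z)|$ on compact subsets of $\mathbb D$. So $R$ is tight as a holomorphic function.

Define $\xi^N$ by $Y_W=\mathrm{Re}\sum H_a\xi_a^N$, with width $\delta=\epsilon$.

**Lemma 7.** *Under $\nu$, $(\xi^N,\Lambda\sigma)$ converges in law to $(\xi,\mathcal M)$, and $\sigma(\mathbb T)$ is uniformly integrable.*

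The second moment of $\mathcal M(\mathbb T)$ diverges logarithmically. We therefore discard large values of the field, as in [14]. We then identify the limit by its response to shifts, in the spirit of [15].

*Proof.* Let $X_m(w)$ be $Y_W$ for $H(y)=-\sum_{a\le e^m}(y\bar w)^a/a$ and $\delta=e^{-2m}$. Lemma 6 applies to $tH$, $|t|\le1$, for $1\le m\le m_N:=\lfloor c\log N\rfloor$. It bounds the corresponding integral by $Ce^{t^2m/2}$.

Put $\lambda_m(z)=\min(m,\log(1/|z|))$. Up to $O(1)$, a node $w_k$ contributes $\lambda_m(w-w_k)$ to $X_m(w)$, and a zero $y$ contributes $-2\lambda_m(w-y)$.

Let $\mathcal G_M$ be the event that $|X_m(w)|\le7m/4$ for all $M\le m\le m_N$ and all $w$ in a net of $\lceil e^m\rceil$ equally spaced points. The sum of $e^{\lambda_m(w-w_k)}$ over this net is $O(me^m)$. Markov's inequality with $t=\pm1$, together with (9), gives
$$\nu(\mathcal G_M^c)+E_\nu[\Lambda\sigma(\mathbb T);\mathcal G_M^c]\le C\sum_{m\ge M}me^{-m/4}.\tag{19}$$

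For $k\ne l$, take $m=\min(m_N,\lfloor\log(1/|w_k-w_l|)\rfloor)$, and suppose $m\ge M$. At the net point nearest $w_k$, the two nodes contribute $2m+O(1)$. On $\mathcal G_M$ the rest of $X_m$ is therefore at most $-m/4+C$. Using (9) and $t=-1/4$, we get
$$E_\nu[\Lambda^2\rho_k\rho_l;\mathcal G_M]\le C_Me^{-m/32}|w_k-w_l|^{-1}.$$
For $m<M$ this follows directly from (9) and Lemma 6. Set $I(u)=\Lambda^2N^{-2}\sum_{0<|w_k-w_l|\le u}\rho_k\rho_l$. By (17),
$$\limsup_NE_\nu[I(u);\mathcal G_M]\le C_Mu^{1/64}.\tag{20}$$

To control the terms $k=l$, let $\tilde\sigma=\Lambda N^{-1}\sum_kx_k\rho_k\delta_{w_k}$. Its Fourier coefficients are, up to sign and conjugation, $\Lambda/N$ times the Taylor coefficients of $R$. So $\tilde\sigma\to0$ weakly in probability, and $|\tilde\sigma(\mathbb T)|=\Lambda/N\le1$.

Let $0\le\phi\le1$ be continuous on $\mathbb T^2$ and supported in $|w-w'|\le u$. Comparing the diagonal terms gives
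$$\Lambda^2\iint\phi\,d\sigma\,d\sigma\le\Big|\iint\phi\,d\tilde\sigma\,d\overline{\tilde\sigma}\Big|+2I(u).$$
With $\phi=1$ and $u=2$, equations (19) and (20) show that $\Lambda\sigma(\mathbb T)$ is uniformly integrable. Let $(\xi,\mu)$ be a subsequential limit of $(\xi^N,\Lambda\sigma)$. Taking $\phi=1$ on the diagonal and $u\to0$ shows that $\mu$ has no atoms.

By (9) and (16), $\xi^N$ tends to the Gaussian sequence $\xi$ under $\nu$. Under $\Lambda\rho_k\nu$ it is asymptotically $\xi^{w_k}$, uniformly in $k$. Uniform integrability, equidistribution of $W$ and (6) give
$$E[\mu\mid\xi]=\mathcal M.$$

Now take continuous $f,f'\ge0$ with disjoint supports, and a bounded continuous $\Phi\ge0$ depending on finitely many coordinates. Fatou's lemma, (9) and $b_{2,2}\to1$ give
$$E[\Phi(\xi)\mu(f)\mu(f')]\le\iint\frac{f(w)f'(w')}{|w-w'|}E\,\Phi((\xi^w)^{w'})\,dw\,dw'=E[\Phi(\xi)\mathcal M(f)\mathcal M(f')].$$
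The equality is (6) applied twice, since away from $w$ the shift $\xi\mapsto\xi^w$ multiplies $\mathcal M(dw')$ by $|w-w'|^{-1}$.

Thus $E[\mu\otimes\mu\mid\xi]\le\mathcal M\otimes\mathcal M$ off the diagonal, and $\mu\otimes\mu$ does not charge the diagonal. For $f\ge0$ we obtain $E[\mu(f)^2\mid\xi]\le E[\mu(f)\mid\xi]^2$. Hence $\mu=\mathcal M$.

Finally, $E_\nu[\sigma(\mathbb T)\Lambda^{-1/2}]\le C$, by Lemma 6 with $(r,q)=(1,-\frac12)$. So small values of $\Lambda$ contribute little to $E_\nu\sigma(\mathbb T)$, and uniform integrability passes from $\Lambda\sigma(\mathbb T)$ to $\sigma(\mathbb T)$. ∎

*Proof of Theorem 2.* By Lemma 3, we need the law of $\sigma/\sigma(\mathbb T)$ under $\mathbb P$. By Lemma 7, every $\mathbb P$-limit of $(\xi^N,\Lambda\sigma)$ is absolutely continuous with respect to the law of $(\xi,\mathcal M)$. It is therefore determined by its first marginal. By (9) and Lemma 6 with $(r,q)=(1,0)$, this marginal is the law of $\xi^w$ with $w$ uniform. By (6), that is the law of $\xi$ weighted by $\mathcal M(\mathbb T)$. ∎

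*Zeros near the circle.*—It remains to show that zeros close to $\mathbb T$ contribute little to $K$. Put
$$t_{jk}=\frac{\rho_k}{|w_k-y_j|^2\,|R'(y_j)|},\qquad\tau_j=\frac1N\sum_kt_{jk}.$$
By (13), $\|K_j\|_{HS}\le C\tau_j$ when $|y_j|\ge1/2$.

**Lemma 8.** *Under $\nu$, $\sum_j\tau_j^2$ is tight. The sum over $|y_j|\ge1-u$ tends to zero in probability as $N\to\infty$ and then $u\to0$.*

*Proof.* We first exclude zeros extremely close to $\mathbb T$. Differentiate the Pfaffian of Lemma 2 in $\omega$ at $\omega=1$. All the cofactors that occur are $\pm1$, by (12). So the expected number of zeros in a layer of width $u\le1/2$ is at most
$$C\sum_{k<l}\int_{\rm layer}\frac{d^2y}{|y-w_k||y-w_l|}\le Cu^{1/2}N^2\log^2N.$$
With probability tending to one, no zero has $1-|y_j|<N^{-5}$.

By (3), $\sum_kx_kt_{jk}=0$. Therefore $\sum_kt_{jk}^2\le\sum_{k\ne l}t_{jk}t_{jl}$, and
$$\tau_j^2\le2N^{-2}\sum_{k\ne l}t_{jk}t_{jl}.$$
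Single out the zero $y=y_n$. Substituting (10) in (8) gives the exact identity
$$n\,t_{nk}t_{nl}\,d\nu=\frac1{\pi^2|w_k-w_l|}\,\frac{d^2y}{1-|y|^2}\;d\nu_{n-1,W\setminus\{w_k,w_l\}}.\tag{21}$$
The last factor is a probability measure with $r=0$, and it does not depend on $y$. Lemma 6 applies to it.

Let $m$ be the largest integer with $m\le m_N$ and $e^{-m}\ge\min(|w_k-w_l|,1-|y|)$. Suppose that $m\ge M$, and that $y$ is at distance at least $e^{-m/16}$ from both nodes. There are two cases.

- If $|w_k-w_l|\le e^{-m}$, then $w_k,w_l,y$ contribute at least $15m/8-C$ to $X_m$ at the net point nearest $w_k$.
- If $1-|y|\le e^{-m}$, they contribute at most $-15m/8+C$ at the net point nearest $y$.

In both cases $\mathcal G_M$ requires the rest of $X_m$ to exceed $m/8-C$ in modulus. By Lemma 6 with $t=\pm1/8$, this has probability at most $Ce^{-m/128}$. The excluded values of $\arg y$ have measure $O(e^{-m/16})$. After integration over $\arg y$, the probability of $\mathcal G_M$ is therefore at most
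$$C_M\big[(|w_k-w_l|\,(1-|y|))^{1/256}+N^{-c}\big].$$
This bound is trivial when $m<M$. Summing (21) with the help of (17), we find for $u\le1$
$$E_\nu\Big[\sum_{N^{-5}\le1-|y_j|\le u}\tau_j^2\,;\ \mathcal G_M\Big]\le C_M\big(u^{1/256}+N^{-c}\log^3N\big).$$
Together with (19), this proves both statements. ∎

*Fluctuation measures.*—We can now prove Theorem 1. Let $W$ and $W'$ be two regular sequences. Pass to a subsequence along which $(R^2,\Lambda,\xi^N,\sigma)$ converges in law under $\nu$ for both.

By (10) and (18), for integer $k$ and real $t,t_l$, the expectation of
$$R(0)^{2k}\,\Lambda^{it}\,e^{i\,\mathrm{Re}\sum H_a\xi^N_a}\prod_l|R(z_l)|^{it_l}$$
has the form $\mathcal Z_1(\ell)^{-it}Z_W(\omega)$. The weight $\omega$ does not depend on the nodes, and has size $\epsilon^{-2}$ for large $N$. By the choice of $\epsilon$, the limits for $W$ and $W'$ agree.

Take the $z_l$ in a countable dense set on which both limiting functions are almost surely nonzero. These expectations then determine the law of $(R^2,\Lambda,\xi)$. Lemma 7 gives $\sigma=\mathcal M/\Lambda$ in the limit. Hence $(R^2,\sigma)$ has the same limit for $W$ and $W'$.

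Since $\tau_j\ge\sigma(\mathbb T)/(4|R'(y_j)|)$, Lemma 8 shows that the limiting zeros of $R$ are simple. None lies at the origin, because $|R(0)|=1$. Choose $u$ so that almost surely none lies on $|z|=1-u$, and let
$$K^u=\sum_{|y_j|<1-u}K_j,$$
with independent fair signs for the $\zeta_j$. The nonzero eigenvalues of $K^u$ are those of a finite matrix. By (13), its entries are built from the $\zeta_j^3R'(y_j)$ and from integrals of $e_j$, $\bar e_j$ and their products against $\sigma$. After averaging over the signs, the law of these eigenvalues depends continuously on $(R^2,\sigma)$. Its limit, jointly with $\sigma(\mathbb T)$, is therefore the same for $W$ and $W'$.

Changing the sign of $\zeta_j$ changes the sign of $K_j$. So the sign average of $\|K-K^u\|_{HS}^2$ is at most $C\sum_{|y_j|\ge1-u}\tau_j^2$. By Lemma 8 and Weyl's inequality, any fixed number of largest eigenvalues of $K$ have the same limit for both sequences. The density $d\mathbb P/d\nu=\sigma(\mathbb T)$ is uniformly integrable, so this remains true under $\mathbb P$.

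Independent uniform nodes equidistribute, and satisfy (5) with probability tending to one. Indeed, $\eta$ is controlled by partial alternating sums of uniform spacings, which have order $N^{-1/2}$. The second sum in (5) obeys the law of large numbers for an integrable kernel. Every subsequence thus has a further subsequence along which these nodes are almost surely regular. We may therefore take them as $W'$ and average over them.

By Lemmas 1 and 4, the largest eigenvalues of $K$ then tend to $1/(\pi(s_1+\dots+s_k))$, $k=1,2,\dots$, with independent $s_k$ of density $4se^{-2s}$. Applying Lemma 4 to $W$ proves the first limit of Theorem 1 in expectation.

The empirical law of the shifts of $(s_j)$ is a random stationary measure. Its mean tends to a product measure, which is an extreme point of the stationary measures. So it converges to that measure in probability.

The spectrum is rotation invariant in law, and the mean spacing is one both before and after the limit. The Palm inversion formula therefore gives convergence of the point processes.

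For the number variance we use the resampling argument of [16]. Let $\mathcal N=\sum_k1_I(U)_{kk}$ count the levels in an arc $I$ of length $2\pi L/N$. The $k$th term has mean $L/N$ in $p_k$ alone, because $(U^m)_{kk}$ has mean zero for $m\ne0$. Resampling $p_k$ changes $\mathcal N$ by at most one. Hence $E\mathcal N^{m+1}\le L\,E(\mathcal N+1)^m$, so all moments of $\mathcal N$ are bounded and converge. The limiting process has cluster function $Y_2(s)=e^{-4s}$ [1,2], and so
$$\Sigma^2(L)=L-2\int_0^L(L-s)e^{-4s}ds=\frac L2+\frac{1-e^{-4L}}8.\qquad∎$$

*Conclusion.*—We have proved that the random-phase rotor with a half-period sawtooth kick and odd dimension has the local spectral statistics of the FRCG with $d=\beta=1$. The same limit holds for every regular sequence of nodes, so this gas is a universality class in a precise sense. The eigenvector intensities converge to a Gaussian multiplicative chaos.

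The proof uses the half shift in an essential way, through the real structure $g(-x)=\overline{g(x)}$ behind Lemma 3. It does not cover other rational shifts, deterministic free phases, or the cosine kick and banded matrices studied in [2].
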